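# Outlier Detection using Wide Random Generative Models: The Query Cost of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much work is needed to recover the output of a generative neural network from $m\ge k$ Gaussian measurements when an adversary alters a fraction $\rho<1/2$ of them. Work is the number $T$ of products of the measurement matrix with a vector, a measure that covers gradient descent and linearized ADMM. The generator is a bias-free Gaussian leaky ReLU network of fixed depth $d$, with a unit-norm input in $\mathbb R^k$ and $n$ outputs. We find explicit thresholds $0=\rho_0\le\rho_1\le\cdots$ with the following property. Suppose that $\rho_{D-1}<\rho<\rho_D$, that the layer widths are nondecreasing and at least $k^{2D+4}$, and that $k\to\infty$. Then every algorithm needs $mT=\Omega(k^D)$. Conversely, an algorithm whose running time we do not bound recovers the signal exactly with $m=O(k\log n)$ and $T=O(k^D+k\log n)$. The exponent $D$ equals $1$ for $\rho$ below a constant times $d^{-1/2}$. It is asymptotic to $\frac{\pi^3}{72}\beta^2\rho^4d^2$ as $\rho\to0$ and $\rho^2d\to\infty$, where $\beta$ depends only on the activation function.

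## 1 Introduction

A sensing system with a few broken sensors returns mostly accurate numbers, together with some that are arbitrary. For a signal $x_0\in\mathbb R^n$ and a measurement matrix $\mathcal M\in\mathbb R^{m\times n}$, the observation is

$$y=\mathcal Mx_0+e,\qquad \|e\|_0\le\rho m. \tag{1.1}$$

The outlier detection problem asks for $x_0$, and hence for $e$.

For linear signal models, convex programming solves this problem. Candès and Tao [3] showed that $\ell_1$ minimization corrects a constant fraction of outliers. Dwork, McSherry and Talwar [4] found its threshold $0.239$ for Gaussian matrices, and Karmalkar and Price [5] extended that threshold to sparse signals.

Following Bora et al. [6], one may instead assume that $x_0=G(z_0)$ for a neural network $G:\mathbb R^k\to\mathbb R^n$. Yi, Le, Wang, Wu and Xu [1] introduced sparse outliers into this model. They stated $\ell_0$ recovery guarantees for Gaussian linear and leaky ReLU networks with any number of layers. They also proposed two algorithms, gradient descent on the squared $\ell_1$ loss and a linearized alternating direction method of multipliers (ADMM). A later version [2] added guarantees for $\ell_1$ minimization, and Jalal et al. [7] analyzed a median-of-means loss. All these guarantees apply once a nonconvex objective has been minimized. Without outliers, a gradient method is known to converge for expansive random ReLU networks [8].

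Existing lower bounds address other questions. Those of [9, 10] count measurements for worst-case generators. Matzberger and Prochno [11] determine how depth amplifies bounded noise in random ReLU networks. Diakonikolas et al. [12, 13] prove statistical query lower bounds for linear regression with corrupted responses.

In this paper, we ask whether guarantees that hold at every depth can be attained by algorithms like those of [1]. We show that they cannot be attained at a polynomial cost whose degree is independent of the depth, and we determine that degree to within one.

The mechanism is as follows. The output of a wide network splits into parts of different polynomial degrees in the input, and probing the part of degree $D$ takes about $k^D$ products with $\mathcal M$. Degrees $1$ to $D$ carry a share of order $\sqrt D/d$ of the variation of the output. A small fraction $\rho$ of outliers can erase all trace of a part whose share is about $\pi^2\rho^2$.

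Several of our tools are known. We use the kernel of a random network [14], its angle recursion [15] and its interpretation as a branching process [16]. The cost $k^D$ of degree $D$ is familiar from kernel regression [17]. Using corruptions to remove low-order information is a standard idea in robust statistics [18], and truncated likelihood ratios for adaptive matrix queries appear in [19].

Our contributions concern bias-free Gaussian generators with nondecreasing widths of at least $k^{2D+4}$, unit-norm inputs and Gaussian $\mathcal M$.

- We define thresholds $\rho_D$ and prove an unconditional lower bound. If $\rho>\rho_{D-1}$ and $m\ge k$, an algorithm that sees $\mathcal M$ only through $T$ products $\mathcal M\xi$ needs $mT=\Omega(k^D)$ (Theorem 4.4).
- If $\rho<\min(\rho_D,1/2)$, we recover $x_0$ exactly from $O(k\log n)$ measurements and $O(k^D+k\log n)$ products, with unrestricted computation (Theorem 4.7).
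- We determine the growth of the exponent with depth, including its leading constant when $\rho\to0$ and $\rho^2d\to\infty$ (Theorem 4.8).

Section 2 defines the model and the thresholds, and Section 3 describes the algorithm. Section 4 contains the proofs, and Section 5 concludes.

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms, $P_U$ for orthogonal projection onto $U$, and $\mathrm{TV}$ for total variation distance. The letter $g$ denotes a standard Gaussian variable, and $\varphi_s$ is the density of $\mathcal N(0,s)$. Except in Section 4.4, limits are taken as $k\to\infty$ with $h,d,\rho,D$ fixed, and constants $c,C>0$ may depend on these four parameters. "With high probability" means with probability $1-o(1)$.

## 2 Problem Statement

Let $\sigma(t)=\max(t,ht)$ with $0\le h<1$, and put $\beta=(1-h)^2/(1+h^2)$. The generator is

$$G(z)=\sigma\big(W^{(d)}\cdots\sigma(W^{(1)}z)\big),\qquad W^{(i)}\in\mathbb R^{n_i\times n_{i-1}},\quad k=n_0\le n_1\le\dots\le n_d=n.$$

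The weights are independent, and those of layer $i$ have law $\mathcal N\big(0,2/((1+h^2)n_i)\big)$. Standard Gaussian weights, as in [1], give a constant multiple of $G$. We have $G(z)=J(z)z$, where

$$J(z)=\Gamma^{(d)}W^{(d)}\cdots\Gamma^{(1)}W^{(1)}.$$

Here $\Gamma^{(i)}$ is diagonal, with entry $1$ at neurons whose input is positive and $h$ at the others.

The rows $a_1,\dots,a_m$ of $\mathcal M$ are independent standard Gaussian vectors, independent of $G$. We observe (1.1) with $x_0=G(z_0)$ and $\|z_0\|=1$. The vector $e$ may depend on $G$, $\mathcal M$ and $z_0$.

**Definition 2.1.** A *forward-query algorithm* knows $G$, $\rho$ and $y$. It adaptively chooses $\xi_1,\dots,\xi_T\in\mathbb R^n$, receives $\mathcal M\xi_1,\dots,\mathcal M\xi_T$, and outputs $\hat x\in\mathbb R^n$. It may use randomness and unlimited computation.

An iteration of either algorithm in [1] depends on $\mathcal M$ only through $\mathcal MJ(z)$, which costs $k$ queries. Both algorithms are therefore covered, whatever their step sizes, penalties, initializations and restarts.

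We now define the thresholds. If $g,g'$ are standard Gaussian variables with correlation $t$, the arc-cosine formula [14] gives

$$\frac{2\,\mathbb E\,\sigma(g)\sigma(g')}{1+h^2}=\kappa(t):=t+\frac\beta\pi\Big(\sqrt{1-t^2}-t\arccos t\Big).$$

We have $\kappa(0)>0$, $\kappa(1)=1$ and $\kappa'(t)=1-\frac\beta2+\frac\beta\pi\arcsin t$. So $\kappa$ is the generating function of an offspring law with mean one and unbounded support. Its $d$-fold iterate $K$ is the generating function of the size $Z$ of generation $d$ in the associated branching process.

Keep each of these $Z$ individuals independently with probability $s\in(0,1]$, and let $Z_s$ be the number kept. Put $p_j(s)=\mathbb P(Z_s=j)$, so that

$$K(1-s+st)=\sum_{j\ge0}p_j(s)t^j.$$

Define

$$F(s)=1-K(1-s)=\mathbb P(Z_s\ge1),\qquad q_D(s)=\mathbb P(Z_s\le D\mid Z_s\ge1).$$

If $s<1$, then every $p_j(s)$ is positive. For $D\ge1$, the function $q_D$ is continuous on $(0,1]$ with values in $(0,1)$. Finally, set

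$$\Psi(q)=\inf_\nu\ \mathbb E\,\mathrm{TV}\big(\mathcal N(\sqrt q\,g,\,1-q),\ \nu\big),\qquad \rho_D=\Psi\Big(\inf_{0<s\le1}q_D(s)\Big), \tag{2.1}$$

where $0\le q<1$ and $\nu$ ranges over probability laws on $\mathbb R$. In particular $\rho_0=0$. The number $\Psi(q)$ is the least probability with which a Gaussian response must be altered to make it independent of a component carrying a share $q$ of its variance.

## 3 Solving the Outlier Detection Problem via Forward Queries

### 3.1 Low-Degree Subspaces

Fix a unit vector $b\in\mathbb R^k$, called the *anchor*, and a number $s\in(0,1)$. For unit vectors $\omega\perp b$, let

$$z(\omega)=\sqrt{1-s}\,b+\sqrt s\,\omega.$$

With $\mathbb E_\omega$ denoting the uniform average, define

$$U_j=\big\{\mathbb E_\omega[\phi(\omega)G(z(\omega))]:\ \phi\text{ is a polynomial of degree at most }j\big\}.$$

This subspace has dimension $O(k^j)$ and contains $\mu=\mathbb E_\omega G(z(\omega))$. We write

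$$G(z(\omega))=\mu+u(\omega)+v(\omega),\qquad u(\omega)\in U_j,\quad v(\omega)\perp U_j. \tag{3.1}$$

### 3.2 The Algorithm

Take $j=D$, $q=q_D(s)$ and $\tau=\sqrt{F(s)}$. Lemma 4.3 below supplies intervals $I(r)$, for $r\in\mathbb R$, that all have the same $\mathcal N(0,q)$-mass $p$. Define

$$\mathrm{score}(\omega)=\frac1m\#\Big\{i:\ \frac{\langle a_i,u(\omega)\rangle}{\tau}\in I\Big(\frac{y_i-\langle a_i,\mu\rangle}{\tau}\Big)\Big\}-p.$$

Querying a basis of $U_D$ determines the scores of all $\omega$.

We also use least quantile regression [20]. Put $\chi=(1-2\rho)/4$. Let $\tilde x(z)$ minimize, over $x\in\operatorname{range}J(z)$, the $\lceil(1-\rho-\chi)m\rceil$-th smallest of the numbers $|y_i-\langle a_i,x\rangle|$. This costs $k$ queries.

Fix a symmetric $1/k$-net $\mathcal A$ of the unit sphere. For each $b\in\mathcal A$, fix a $1/k$-net $\mathcal A_b$ of the unit sphere of $b^\perp$. Each net can be chosen with $e^{O(k\log k)}$ points. The constants $\gamma,R,\epsilon_1,\eta$ and the finite set $\mathcal S\subset(0,1)$ are chosen in the proof of Theorem 4.7.

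**Algorithm 1.**

1. Start with two antipodal anchors in $\mathcal A$. Create $\lceil1/\eta\rceil$ further generations by doing the following for each current anchor $b$ and each $s\in\mathcal S$.
   - Query $U_D$, and accept those $\omega\in\mathcal A_b$ whose score is at least $3\gamma$.
   - Greedily pick accepted directions whose pairwise inner products are at most $\epsilon_1$ in absolute value. Stop when none can be added or $R$ have been picked.
   - For each picked $\omega'$, take an $\eta/4$-net of the unit circle in $\operatorname{span}(b,\omega')$ with $O(1/\eta)$ points. Round it to $\mathcal A$ and add it to the next generation.
2. From every anchor of every generation, run $\lceil C\log n\rceil$ steps of $z\leftarrow J(z)^\dagger\tilde x(z)$.
3. Output $G(z)$ for any final iterate with $\|y-\mathcal MG(z)\|_0\le\rho m$.

The number of anchors is bounded by a constant, so the algorithm makes $O(k^D+k\log n)$ queries.

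## 4 Performance Analysis

We first describe the decomposition (3.1) for networks of finite width. We then prove the lower bound and the recovery guarantee, and finally evaluate the thresholds. The standard concentration inequalities used below can be found in [21].

### 4.1 Geometry of Wide Random Generators

**Lemma 4.1.** *Let $n_1\ge k^{2D+4}$. With high probability, $\|W^{(i)}\|\le3$ for every $i$, and all unit vectors $z,z'$ satisfy*

$$\big|\langle G(z),G(z')\rangle-K(\langle z,z'\rangle)\big|\le k^{-D-1}.$$

*Proof:* The norm bound follows from $n_{i-1}\le n_i$ and the usual estimate for Gaussian matrices. It makes $G$ Lipschitz with constant $3^d$.

Fix $z,z'$, and condition on their images $x,x'$ after $i-1$ layers. The next inner product is a sum of $n_i$ independent subexponential terms, with total mean $\|x\|\|x'\|\kappa(\cos\angle(x,x'))$. By Bernstein's inequality, it deviates from this mean by more than $\epsilon\|x\|\|x'\|$ with probability at most $2e^{-cn_i\epsilon^2}$. The same holds for the two squared norms.

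The mean is a Lipschitz function of the Gram matrix of $x,x'$ when their norms are near one. Hence the error after $d$ layers is at most $C\epsilon$. Taking $\epsilon$ to be a small multiple of $k^{-D-1}$ gives failure probability at most $Ce^{-ck^2}$. A union bound over a net of mesh $ck^{-D-1}$, which has $e^{O(k\log k)}$ points, and the Lipschitz continuity of $G$ and $K$ finish the proof. $\square$

**Lemma 4.2.** *Fix $s\in(0,1)$ and $0\le j\le D$. On the event of Lemma 4.1, uniformly in $b,\omega,\omega'$, the decomposition (3.1) satisfies*

$$\langle u(\omega),u(\omega')\rangle=\sum_{i=1}^jp_i(s)\langle\omega,\omega'\rangle^i+o(1),\qquad \|v(\omega)\|^2=\sum_{i>j}p_i(s)+o(1), \tag{4.1}$$

$$\big\|\mathbb E_\omega\,v(\omega)v(\omega)^T\big\|=O(k^{-j-1}). \tag{4.2}$$

*Proof:* We recall some facts about the unit sphere of $b^\perp$ [22]. Its spherical harmonics of degree $i$ have an orthonormal basis $Y_{i,1},\dots,Y_{i,N_i}$. The dimension $N_i$ is nondecreasing in $i$, and $N_i\sim k^i/i!$ for fixed $i$. Moreover,

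$$\sum_lY_{i,l}(\omega)Y_{i,l}(\omega')=N_iP_i(\langle\omega,\omega'\rangle),$$

where $|P_i|\le P_i(1)=1$ on $[-1,1]$ and

$$tP_i(t)=\frac{i+k-3}{2i+k-3}P_{i+1}(t)+\frac{i}{2i+k-3}P_{i-1}(t).$$

By this recurrence, $t^i$ is a convex combination of $P_0,\dots,P_i$ in which the weight of $P_i$ tends to one. Therefore $P_i(t)\to t^i$ uniformly, and

$$K(1-s+st)=\sum_i\hat p_iP_i(t),\qquad \hat p_i\ge0,\quad\sum_i\hat p_i=1,\quad\hat p_i\to p_i(s).$$

The integral operator $\mathsf K$ with this kernel has eigenvalue $\lambda_i=\hat p_i/N_i$ on degree $i$. For $i\le D$ we have $\lambda_i\ge ck^{-D}$.

Let $\mathsf G\phi=\mathbb E_\omega[\phi(\omega)G(z(\omega))]$. Lemma 4.1 gives $\|\mathsf G^*\mathsf G-\mathsf K\|\le k^{-D-1}$. Let $B$ have the columns $\lambda_i^{-1/2}\mathsf GY_{i,l}$ for $i\le j$. These columns span $U_j$, and $\|B^TB-I\|=O(1/k)$. By Lemma 4.1 and Bessel's inequality,

$$\big\|B^TG(z(\omega))-\big(\sqrt{\lambda_i}\,Y_{i,l}(\omega)\big)_{i\le j,\,l}\big\|\le Ck^{D/2}k^{-D-1}=o(1).$$

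Since $P_{U_j}=B(B^TB)^{-1}B^T$, it follows that

$$\langle P_{U_j}G(z(\omega)),P_{U_j}G(z(\omega'))\rangle=\sum_{i=0}^jp_i(s)\langle\omega,\omega'\rangle^i+o(1).$$

Both $\|\mu\|^2$ and $\langle\mu,G(z(\omega))\rangle$ equal $p_0(s)+o(1)$, and $\|G(z(\omega))\|^2=1+o(1)$. This proves (4.1).

Let $\Pi$ project onto the harmonics of degree greater than $j$. Then $P_{U_j^\perp}\mathsf G=P_{U_j^\perp}\mathsf G\Pi$. The left side of (4.2) therefore equals

$$\|P_{U_j^\perp}\mathsf G\|^2\le\|\mathsf G\Pi\|^2\le 1/N_{j+1}+k^{-D-1}.\qquad\square$$

### 4.2 Lower Bound on the Number of Queries

The next lemma collects the properties of $\Psi$. Part (b) shows that a component which the outliers cannot erase is exposed by a simple test.

**Lemma 4.3.** *(a) The function $\Psi$ is continuous and nondecreasing on $[0,1)$, and*

$$\frac1\pi\arcsin\sqrt q\ \le\ \Psi(q)\ \le\ \frac2\pi\arctan\frac{\sqrt q}{2\sqrt{1-q}}. \tag{4.3}$$

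*(b) Let $0<q<1$. Let $\ell\sim\mathcal N(0,q)$ and $r-\ell\sim\mathcal N(0,1-q)$ be independent. There are $p\in(0,1)$ and intervals $I(t)$, for $t\in\mathbb R$, such that $\mathbb P(\ell\in I(t))=p$ for every fixed $t$, and*

$$\mathbb P(\ell\in I(r))-p\ge\Psi(q).$$

*Proof:* (a) The expectation in (2.1) is continuous in $q$, uniformly in $\nu$, by the triangle inequality for TV. It equals the distance between the law of a standard Gaussian pair $(g,r)$ with correlation $\sqrt q$ and the product $\mathcal N(0,1)\otimes\nu$.

Adding independent Gaussian noise to $g$ and rescaling lowers the correlation, preserves the product law and cannot increase the distance. This proves monotonicity.

The event $\{gr>0\}$ has probability $\frac12+\frac1\pi\arcsin\sqrt q$ under the first law and at most $\frac12$ under the second. This gives the lower bound. The choice $\nu=\mathcal N(0,1-q)$ gives the upper bound.

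(b) For $p\in(0,1)$, define $w_p(t)$ by $\mathbb P(|\ell-t|\le w_p(t))=p$, and set $\nu_p(t)=\varphi_{1-q}(w_p(t))$. The function $w_p(t)$ is continuous and increasing in $p$, and $w_p(t)\ge|t|-C_p$. Thus $\int\nu_p$ is finite and continuous in $p$. It tends to $\infty$ as $p\to0$ and to $0$ as $p\to1$.

Choose $p$ with $\int\nu_p=1$, and let $I(t)=[t-w_p(t),t+w_p(t)]$. The density $\varphi_q(\ell)\varphi_{1-q}(r-\ell)$ is at least $\varphi_q(\ell)\nu_p(r)$ exactly when $\ell\in I(r)$. The distance between these two laws is therefore $\mathbb P(\ell\in I(r))-p$, and it is at least $\Psi(q)$ by definition. $\square$

**Theorem 4.4.** *Fix $h$, $d$, an integer $D\ge1$ and $\rho>\rho_{D-1}$. Let $n_1\ge k^{2D+4}$ and $m\ge k$. There is a distribution of unit vectors $z_0$, independent of $G$ and $\mathcal M$, for which the following holds with high probability over $G$. There is a randomized choice of $e$ with $\|e\|_0\le\rho m$ such that every algorithm making $T$ forward queries satisfies*

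$$\mathbb P\big(\|\hat x-x_0\|\le c\big)\le C\Big(\frac{m(T+1)}{k^D}\Big)^{1/3}+o(1).$$

*Proof:* By continuity, choose $s\in(0,1)$ such that $q=q_{D-1}(s)$ satisfies $\Psi(q)<\rho$. Choose a law $\nu$ for which the expectation in (2.1) is less than $\rho$. Fix an anchor $b$, draw $\omega$ uniformly, and set $z_0=z(\omega)$. We work on the event of Lemma 4.1 and use (3.1) with $U=U_{D-1}$. Put $\tau=\sqrt{F(s)}$, $\hat v=v(\omega)/\|v(\omega)\|$ and $H=\mathcal M\hat v$.

**The outliers.** Let $r_i=\langle a_i,x_0-\mu\rangle/\tau$. Given $\omega$ and $P_Ua_i$, this variable is Gaussian with mean $\langle a_i,u(\omega)\rangle/\tau$ and variance $\|v(\omega)\|^2/\tau^2$. Couple it maximally to a variable $r_i'$ with conditional law $\nu$, using fresh randomness for each row. Report

$$y_i=\langle a_i,\mu\rangle+\tau r_i'.$$

By (4.1), $\|u(\omega)\|^2/\tau^2\to q$ and $\|v(\omega)\|^2/\tau^2\to1-q$, uniformly in $\omega$. So each row is altered with probability at most a constant smaller than $\rho$. By Hoeffding's inequality, more than $\rho m$ rows are altered with probability $o(1)$. In that case the adversary uses $e=0$ instead. This changes all probabilities by $o(1)$, and we ignore it from now on.

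Let $\mathcal I$ consist of $\mathcal MP_U$, $y$ and the random seed of the algorithm. The vector $\mu\in U$ does not depend on $\omega$, and the conditional law of $r_i'$ is always $\nu$. Hence $\mathcal I$ is independent of $\omega$.

**A comparison experiment.** Put $\epsilon=(m(T+1)/k^D)^{1/3}$. We may assume $\epsilon\le1/2$. Give $\mathcal I$ to the algorithm for free, and treat its output as one more query. After orthogonalization and padding, it makes $T+1$ orthonormal queries $\xi_t\in U^\perp$, and $\hat x\in U+\operatorname{span}(\xi_1,\dots,\xi_{T+1})$.

Given $(\omega,\mathcal I,H)$, the restriction of $\mathcal M$ to $U^\perp$ has the law of

$$H\hat v^T+Y(I-\hat v\hat v^T),$$

where $Y$ is a standard Gaussian matrix on $U^\perp$. Let $\mathbb Q$ be the experiment in which $(\omega,\mathcal I,H)$ has the same law but the queries are answered by $Y\xi_t$. Under $\mathbb Q$, the answers are independent $\mathcal N(0,I_m)$ vectors, and the queries are independent of $\omega$.

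Denote the answers by $\theta_t$, and define

$$V_t=\sum_{i\le t}\langle\xi_i,\hat v\rangle^2,\qquad S_t=\sum_{i\le t}\langle\xi_i,\hat v\rangle\,\theta_i,\qquad\delta=\epsilon^2/m.$$

By (4.1), $\|v(\omega)\|$ is bounded away from zero. So (4.2) and Markov's inequality give

$$\mathbb Q(V_{T+1}>\delta)\le\frac{C(T+1)}{k^D\delta}=C\epsilon. \tag{4.4}$$

**Change of measure.** Condition on $(\omega,\mathcal I,H)$. Stop just before a query that would make $V_t$ exceed $\delta$, or after the last query. Call the final values $V$ and $S$. The stopped transcript determines whether $V_{T+1}>\delta$.

For a fixed orthonormal sequence of queries with $V_t<1$, the law of $Y\hat v$ given the answers $Y\xi_1,\dots,Y\xi_t$ is $\mathcal N(S_t,(1-V_t)I_m)$. The true experiment is obtained by conditioning on $Y\hat v=H$. By Bayes' formula for Gaussian densities, its likelihood ratio with respect to $\mathbb Q$ is, for every value of $H$,

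$$\Lambda_t=(1-V_t)^{-m/2}\exp\Big(\frac{\|H\|^2}{2}-\frac{\|H-S_t\|^2}{2(1-V_t)}\Big).$$

For adaptive queries, the density of a transcript is the same product of one-step conditional densities. The formula therefore also holds for the stopped transcript. Call its value $\Lambda$.

Under $\mathbb Q$, the process $S_t$ is a martingale given $(\omega,\mathcal I,H)$, and $\mathbb E_{\mathbb Q}\|S\|^2=m\,\mathbb E_{\mathbb Q}V\le m\delta$. Since $\mathbb E\|H\|^2=m$,

$$\mathbb E_{\mathbb Q}[-\log\Lambda]\le\frac{m+m\delta}{2(1-\delta)}-\frac m2\le2m\delta.$$

By Pinsker's inequality, the two stopped experiments are within total variation $\sqrt{m\delta}=\epsilon$. Together with (4.4), this gives $\mathbb P(V_{T+1}>\delta)\le C\epsilon$. Outside this event,

$$\|\hat x-x_0\|^2\ge\|v(\omega)\|^2(1-V_{T+1})\ge\tfrac34\|v(\omega)\|^2,$$

and the right side is bounded below by a positive constant. $\square$

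**Remarks:** (1) In the setting of the theorem, both algorithms of [1] need $\Omega(k^{D-1}/m)$ iterations in total to approach $x_0$ with constant probability. (2) Some condition on the width is necessary, because $n$ queries reveal $\mathcal M$.

### 4.3 Recovery Guarantee

Two lemmas control Steps 2 and 3 of Algorithm 1. The first uses the counting of linear pieces from [6]. The second is a local linearity estimate of the kind used in [8].

**Lemma 4.5.** *Fix $G$, $z_0$ and $\rho<1/2$, and let $m\ge Ck\log n$. There is a constant $L=L(\rho)$ such that, with high probability, the following hold for all $z$ and all $e$ with $\|e\|_0\le\rho m$:*

*(a) $\|\tilde x(z)-x_0\|\le L\operatorname{dist}(x_0,\operatorname{range}J(z))$.*

*(b) If $\|y-\mathcal MG(z)\|_0\le\rho m$, then $G(z)=x_0$.*

*Proof:* Once the earlier slopes are fixed, the inputs to layer $i$ are $n_i$ linear forms in $z$. They produce at most $(n_i+1)^k$ slope patterns. So there are at most $(n+1)^{kd}$ subspaces of the form $\operatorname{range}J(z)+\mathbb Rx_0$, each of dimension at most $k+1$.

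Choose $c_1,c_2$ with $\mathbb P(|g|\le c_1)=\mathbb P(|g|>c_2)=\chi/2$. Slabs in dimension $k+1$ have VC dimension $O(k)$. By the VC inequality and a union bound, with high probability every nonzero $w$ in any of these subspaces satisfies

$$\#\{i:|\langle a_i,w\rangle|\le c_1\|w\|\}<\chi m,\qquad\#\{i:|\langle a_i,w\rangle|>c_2\|w\|\}<\chi m.$$

Let $\Delta$ be the distance in (a). The projection of $x_0$ onto $\operatorname{range}J(z)$ has at least $(1-\rho-\chi)m$ residuals of size at most $c_2\Delta$. By minimality, so does $\tilde x(z)$. At least $3\chi m$ of these residuals come from uncorrupted rows. Hence $c_1\|\tilde x(z)-x_0\|\le c_2\Delta$.

In (b), the vector $\mathcal M(G(z)-x_0)$ has at least $4\chi m$ zero entries, which forces $G(z)=x_0$. $\square$

Part (b) shows that $\ell_0$ minimization itself succeeds for every $\rho<1/2$ at every fixed depth. The obstacle in Theorem 4.4 is therefore the cost of finding the minimizer.

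**Lemma 4.6.** *For each $\epsilon>0$ there is a constant $r_0>0$ such that the following hold with high probability, for any fixed unit vector $z_0$ and $n_1\ge k^2$:*

*(a) The singular values of $J(z_0)$ are $1+o(1)$.*

*(b) $\|J(z)-J(z_0)\|\le\epsilon$ whenever $\|z-z_0\|\le r_0$.*

*(c) $J(z)=J(z_0)$ whenever $\|z-z_0\|\le3^{-d}n^{-2}$.*

*Proof:* As before, we may assume $\|W^{(i)}\|\le3$. Let $J_i$ be the product of the first $i$ factors $\Gamma^{(l)}W^{(l)}$ at $z_0$. Its range $E_i$ has dimension at most $k$, contains $x^{(i)}=J_iz_0$, and is independent of $W^{(i+1)}$.

On $E_{i-1}$, the rows of $\sqrt{n_i}\,\Gamma^{(i)}W^{(i)}$ are independent and subgaussian. They are isotropic by the symmetry of the weights. The singular values of $\Gamma^{(i)}W^{(i)}$ on $E_{i-1}$ are thus $1+o(1)$ with high probability. This proves (a) and gives $\|x^{(i)}\|=1+o(1)$.

Fix a small $t>0$. The Gaussian norm bound and a union bound over row sets show that any $tn_i$ rows of $W^{(i)}$, restricted to $E_{i-1}$, have norm at most $C\sqrt{t\log(e/t)}$. By the law of large numbers, at most $tn_i/2$ entries of $W^{(i)}x^{(i-1)}$ are smaller than $ct/\sqrt{n_i}$ in absolute value. Both statements hold with high probability.

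Moving $z_0$ by at most $r_0$ moves this vector by at most $3^dr_0$. For small $r_0$, at most $tn_i$ slopes therefore change in layer $i$. With primes denoting slopes at $z$,

$$J(z)-J(z_0)=\sum_{i=1}^d\Gamma'^{(d)}W^{(d)}\cdots\Gamma'^{(i+1)}W^{(i+1)}\big(\Gamma'^{(i)}-\Gamma^{(i)}\big)W^{(i)}J_{i-1}.$$

This has norm at most $Cd\,3^d\sqrt{t\log(e/t)}$, which proves (b) for small $t$.

Finally, given the earlier layers, each neuron input at $z_0$ has density at most $C\sqrt n$. With probability $1-O(n^{-1/2})-o(1)$, all of these at most $dn$ inputs exceed $n^{-2}$ in absolute value. This proves (c). $\square$

**Theorem 4.7.** *Fix $h$, $d$, an integer $D\ge1$ and $\rho<\min(\rho_D,1/2)$. Let $n_1\ge k^{2D+4}$ and $m\ge Ck\log n$. Algorithm 1 makes $O(k^D+k\log n)$ forward queries. For each fixed unit vector $z_0$, with high probability over $G$ and $\mathcal M$, it outputs $x_0$ for every $e$ with $\|e\|_0\le\rho m$.*

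*Proof:* **Local convergence.** Apply Lemma 4.6 with $\epsilon=1/(8(1+L))$, and decrease $r_0$ so that $r_0\le1$. Suppose $\|z-z_0\|\le r_0$, and write $J=J(z)$. The singular values of $J$ are at least $1/2$. If $\bar J$ is the average of $J(\cdot)$ along the segment from $z$ to $z_0$, then

$$\|x_0-Jz_0\|=\|(\bar J-J)(z_0-z)\|\le2\epsilon\|z-z_0\|.$$

By Lemma 4.5(a), the next iterate $z^+$ satisfies

$$\|z^+-z_0\|\le2\|\tilde x(z)-Jz_0\|\le2(1+L)\|x_0-Jz_0\|\le\tfrac12\|z-z_0\|.$$

After $O(\log n)$ steps we have $J=J(z_0)$, and the following iterate is exactly $z_0$. By Lemma 4.5(b), Step 3 then outputs $x_0$.

It remains to find an anchor within $r_0$ of $z_0$. With $s_0=r_0^2/2$, it suffices to find one with $\langle b,z_0\rangle\ge\sqrt{1-s_0}$.

**Choice of constants.** Put $\gamma=(\rho_D-\rho)/5$. For $\ell\in\mathbb R^R$, define

$$\Delta_q(\ell)=\sup_{I\text{ an interval}}\Big[\frac1R\#\{j:\ell_j\in I\}-\mathbb P(\sqrt q\,g\in I)\Big]\in[0,1].$$

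By the Glivenko–Cantelli theorem, choose $R$ so that $\mathbb E\Delta_q\le\gamma/2$ under $\mathcal N(0,qI_R)$. Next choose $\epsilon_1\in(0,1)$ so that a centered Gaussian law whose covariance is within $2\epsilon_1q$ of $qI_R$ in every entry is within total variation $\gamma/2$ of $\mathcal N(0,qI_R)$. By scaling, neither choice depends on $q$. Set $\eta=s_0\epsilon_1^2/4$.

Choose a finite set $\mathcal S\subset[s_0,1)$ such that the points $(\sqrt{1-s},\sqrt s)$, $s\in\mathcal S$, form an $\epsilon_2$-net of the arc corresponding to $[s_0,1]$. The small constant $\epsilon_2$ is fixed below.

Condition on $G$. For each $b\in\mathcal A$ and $s\in\mathcal S$, consider the following functions of a row $a$, with all directions taken from $\mathcal A_b$:

$$\mathbf 1\Big\{\frac{\langle a,u(\omega)\rangle}\tau\in I\Big(\frac{\langle a,x_0-\mu\rangle}\tau\Big)\Big\},\qquad\Delta_q\Big(\frac{\langle a,u(\omega_1)\rangle}\tau,\dots,\frac{\langle a,u(\omega_R)\rangle}\tau\Big). \tag{4.5}$$

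There are $e^{O(k\log k)}$ such functions in total. By Hoeffding's inequality, with high probability all their averages over the $m$ rows are within $\gamma$ of their expectations. This event does not involve $e$.

**Fewer than $R$ directions are picked.** Suppose that $\omega_1,\dots,\omega_R$ have pairwise inner products at most $\epsilon_1$ in absolute value. By (4.1) and the choice of $\epsilon_1$, the second function in (4.5) has expectation at most $\gamma$.

Whatever $y_i$ is, the interval used in row $i$ has $\mathcal N(0,q)$-mass $p$. So the average of the $R$ scores is at most the row average of that function, which is at most $2\gamma$. The $R$ directions cannot all be accepted. It follows that every accepted direction has inner product larger than $\epsilon_1$ in absolute value with some picked direction.

**A nearly correct direction is accepted.** Let $b$ be an anchor with

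$$z_0=\sqrt{1-s^*}\,b+\sqrt{s^*}\,\omega^*,\qquad s^*>s_0,$$

where $\omega^*\perp b$ is a unit vector. Choose $s\in\mathcal S$ and $\omega\in\mathcal A_b$ approximating $s^*$ and $\omega^*$. Then $\|x_0-G(z(\omega))\|\le3^d(\epsilon_2+1/k)$.

By (4.1), the covariance of the pair $(\langle a,u(\omega)\rangle,\langle a,x_0-\mu\rangle)/\tau$ is within $O(\epsilon_2)+o(1)$ of that of $(\ell,r)$ in Lemma 4.3(b). For $s\in[s_0,1]$, the number $\tau$ is bounded below and $q$ lies in a compact subset of $(0,1)$. We can therefore fix $\epsilon_2$ so that the two laws are within total variation $\gamma$.

Sampling lowers the score by at most another $\gamma$, and the outliers lower it by at most $\rho$. Thus

$$\mathrm{score}(\omega)\ge\Psi(q_D(s))-2\gamma-\rho\ge\rho_D-2\gamma-\rho=3\gamma.$$

**Progress.** Some picked $\omega'$ now satisfies $|\langle\omega^*,\omega'\rangle|\ge\epsilon_1-1/k$. The projection of $z_0$ onto $\operatorname{span}(b,\omega')$ has squared norm at least

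$$1-s^*+s_0\epsilon_1^2/2=\langle b,z_0\rangle^2+2\eta.$$

Some new anchor $b'$ lies within $\eta/2$ of the normalized projection. It satisfies $\langle b',z_0\rangle\ge0$ and $\langle b',z_0\rangle^2\ge\langle b,z_0\rangle^2+\eta$.

One of the two initial anchors has nonnegative inner product with $z_0$. Hence an anchor with $\langle b,z_0\rangle\ge\sqrt{1-s_0}$ appears within $\lceil1/\eta\rceil$ generations. $\square$

**Remarks:** Suppose that $n$ is polynomial in $k$, that $m$ is a sufficiently large constant times $k\log k$, and that $\rho_{D-1}<\rho<\min(\rho_D,1/2)$ with $D\ge2$. Under the width assumption above, the optimal number of queries then lies between $ck^{D-1}/\log k$ and $Ck^D$.

### 4.4 Dependence of the Exponent on Depth

For $0<\rho<1/2$, define $D(\rho)=\min\{D:\rho_D>\rho\}$. This number is finite. Indeed, $F(s)\ge s\,\mathbb P(Z\ge1)$ and $\mathbb P(Z_s>D)\le s\,\mathbb E[Z;Z>D]$. Since $\mathbb EZ=1$, we get $q_D(s)\to1$ uniformly in $s$, and (4.3) applies.

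In this subsection, constants depend only on $h$.

**Theorem 4.8.** *For all $d,D\ge1$,*

$$c\,d^{-1/2}\le\rho_D\le C\,D^{1/4}d^{-1/2}. \tag{4.6}$$

*If $D\to\infty$ and $D/d^2\to0$, then*

$$\rho_D^4\sim\frac{72\,D}{\pi^3\beta^2d^2}. \tag{4.7}$$

*Consequently, $D(\rho)=1$ for $\rho<cd^{-1/2}$, and $D(\rho)\ge c\rho^4d^2$ for every $\rho\in(0,1/2)$. As $\rho\to0$ and $\rho^2d\to\infty$,*

$$D(\rho)\sim\frac{\pi^3}{72}\,\beta^2\rho^4d^2.$$

*Proof:* Let $f(s)=1-\kappa(1-s)$, so that $F$ is the $d$-fold iterate of $f$. Put $\alpha=\sqrt2\beta/(3\pi)$. On $(0,1]$,

$$f'(s)=1-\frac\beta\pi\arccos(1-s)=1-3\alpha\sqrt s+O(s^{3/2}),\qquad \tfrac12\le f'(s)<1.$$

It follows that

$$f(s)^{-1/2}-s^{-1/2}=\alpha+O(\sqrt s),\qquad f'(s)=(f(s)/s)^{3/2}e^{O(s)}.$$

The first difference is positive and continuous, with limit $\alpha$ at zero, so it is at least some $c>0$. The iterates $s_i$ of $s$ therefore satisfy $s_i^{-1/2}\ge s^{-1/2}+ci$. Hence $\sum_{i<d}\sqrt{s_i}=O(\log(d+1))$ and $\sum_{i<d}s_i=O(\sqrt s)$.

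Write $A(s)=F(s)^{-1/2}$. Summing the first relation along the iterates, and multiplying the second, gives

$$A(s)=s^{-1/2}+\alpha d+O(\log(d+1)),\qquad-A'(s)=\tfrac12s^{-3/2}e^{O(\sqrt s)}. \tag{4.8}$$

Also $A(s)\ge cd$. Integrating the derivative, we obtain for $0<t\le1$

$$A(st)-A(s)=(st)^{-1/2}\big(1+O(\sqrt t\log(e/t))\big), \tag{4.9}$$

uniformly in $s$ and $d$. Let $X$ have the law of $Z_s$ given $Z_s\ge1$. Then

$$\mathbb E(1-t)^X=1-\frac{F(st)}{F(s)}=1-\Big(\frac{A(s)}{A(st)}\Big)^2. \tag{4.10}$$

For the lower bound in (4.6), use (4.8) to get

$$q_D(s)\ge q_1(s)=\frac{sF'(s)}{F(s)}=\frac{-2sA'(s)}{A(s)}\ge\frac cd.$$

For the upper bound, take $s=1$ and $t=1/(2D)$. Then $(1-t)^D\ge1/2$, so (4.9) and (4.10) give

$$q_D(1)\le2\,\mathbb E(1-t)^X\le\frac{4(A(t)-A(1))}{A(1)}\le\frac{C\sqrt D}{d}.$$

Since $\Psi(q)$ is of order $\sqrt q$ by (4.3), both bounds in (4.6) follow.

For (4.7), consider any sequence $(d,D,s)$ with $D\to\infty$ and $D/d^2\to0$. Set $\epsilon=\sqrt D/(\sqrt s\,A(s))$. Taking $1-t=e^{-\lambda/D}$ in (4.9) and (4.10) gives, for each fixed $\lambda>0$,

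$$\mathbb Ee^{-\lambda X/D}=1-\big(1+(1+o(1))\,\epsilon\lambda^{-1/2}\big)^{-2}. \tag{4.11}$$

After passing to a subsequence, there are two cases.

If $\epsilon$ is bounded away from zero, then so is $q_D(s)$. This follows from $q_D(s)\ge\mathbb Ee^{-\lambda X/D}-e^{-\lambda}$ with a large fixed $\lambda$.

If $\epsilon\to0$, divide the law of $X/D$ by $2\epsilon$. By (4.11), the Laplace transform of this measure converges to $\lambda^{-1/2}$, which is the transform of $dx/\sqrt{\pi x}$. By the extended continuity theorem [23, Section XIII.1], convergence of the transforms for all $\lambda>0$ implies convergence of the masses of bounded intervals whose endpoints are not atoms of the limit. Applying this to $[0,1]$ gives $q_D(s)\sim4\epsilon/\sqrt\pi$.

By (4.8), $\sqrt s\,A(s)\le(1+o(1))\alpha d$ uniformly in $s$, with asymptotic equality at $s=1$. The two cases together yield

$$\inf_{0<s\le1}q_D(s)\sim\frac{4\sqrt D}{\sqrt\pi\,\alpha d}.$$

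By (4.3), $\Psi(q)\sim\sqrt q/\pi$ as $q\to0$. Thus $\rho_D^4\sim16D/(\pi^5\alpha^2d^2)$, which is (4.7). The statements about $D(\rho)$ follow because $\rho_D$ is nondecreasing in $D$. $\square$

**Remarks:** Fix any $\rho\in(0,1/2)$ and any integer $N\ge1$. By (4.6), $\rho>\rho_N$ at all sufficiently large depths. At each such depth, with widths at least $k^{2N+6}$ and $m\ge k$, every forward-query algorithm with $mT\le k^N$ fails with probability tending to one. Yet $\ell_0$ minimization succeeds on the same generators from $O(k\log n)$ measurements.

## 5 Conclusions and Future Directions

For wide, bias-free Gaussian generators, correcting outliers has a query cost governed by the thresholds (2.1). Between $\rho_{D-1}$ and $\min(\rho_D,1/2)$, the optimal product $mT$ lies between $\Omega(k^D)$ and $k^{D+1}$ times a power of $\log n$. The largest fraction of outliers that a cost of any fixed polynomial degree above two can handle is of order $d^{-1/2}$ for large depth. This limits how far the guarantees of [1, 2] can be carried over to the algorithms proposed there.

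Several questions remain. Our two bounds differ by a factor of $k$, up to logarithms, and the lower bound with exponent $D$ does not cover $\rho=\rho_{D-1}$. The upper bound counts queries rather than running time. The lower bound does not cover algorithms that use products with $\mathcal M^T$ in ways that forward queries cannot simulate. Finally, we have not treated biases, narrow layers or trained weights.
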